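# The Capacity of an Embedding Dimension in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive representation learning (CRL) approximates the pointwise mutual information (PMI) of two modalities by an inner product of $D$-dimensional encoders. Spectral truncation bounds the resulting error from above, but it does not say what $D$ dimensions can achieve. We determine their exact capacity. If a fraction $1-\rho$ of the pairs is mismatched at random, then for every data distribution and all measurable encoders, the contrastive objective captures at most $\frac D2\log\frac1{1-\rho^2}$ nats. Instance discrimination attains this value, and its square-integrable optimal encoders are Gaussian and agree up to an affine map. The proof shows that every integrable random vector belongs to an exchangeable pair with linear regression and at most the Gaussian mutual information. This is a positive-temperature form of the Blaschke–Santaló inequality.

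We then compute the approximation error in two models. For $K$ latent classes with mismatch rate $\eta$, it is $(1+o(1))\,\eta\log^2K/(2D)$ when $\log K\ll D\le K^{o(1)}$. For $d$-dimensional data under small noise with tail index $a$, there is a sharp threshold at $D=1+2d/a$.

## 1 Introduction

Contrastive models compress images and text into a few hundred coordinates and compare them by an inner product (Radford et al., 2021). The number of coordinates fixes the cost of storage and search, so it is important to know how much dependence between two modalities they can express.

Let $P$ be the law of a positive pair $(x,y)$, with marginals $P_X$ and $P_Y$. At the population level, CRL minimizes

$$
\mathcal L(s)=\mathbb E_{(x,y)\sim P}\log \mathbb E_{y'\sim P_Y}\,e^{s(x,y')-s(x,y)} \tag{1}
$$

over scores $s(x,y)=f(x)^\top g(y)$ with $f,g$ taking values in $\mathbb R^D$ (Wang and Isola, 2020). The unconstrained minimizer is the PMI (Li et al., 2026a), and the unconstrained minimum is minus the mutual information. Thus $-\mathcal L(s)$ is the information that $s$ captures.

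Li et al. (2026b) asked how well such scores approximate the PMI. They bounded the error by the spectral tail of the PMI operator, and they showed that $D=K$ suffices for $K$ latent classes. These guarantees are one-sided, and their constants grow exponentially with the mutual information. They also leave open what other encoders can do. For example, $K$ noiseless classes placed on a circle give all $\log K$ nats in the limit of low temperature, with $D=2$. This leads to our question.

> What is the largest amount of information that $D$-dimensional encoders can capture, and which encoders capture it?

The answer is governed by the lower bound of the PMI, that is, by how often unrelated items are paired. Our contributions are the following.

- **An exact capacity formula.** If $\mathrm{PMI}\ge\log(1-\rho)$, no score of dimension $D$ captures more than $\frac D2\log\frac1{1-\rho^2}$ nats (Theorem 4.2). The two encoders may be different, unbounded and discontinuous. The bound is attained for every $D$ and $\rho$, and equality forces Gaussian embeddings (Theorem 4.3). A conditional version applies to every distribution (Corollary 4.6).
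- **A new extremal property of the Gaussian.** The formula follows from a theorem on exchangeable pairs (Theorem 4.4). Its limit as $\rho\to1$ is the entropy form of the Blaschke–Santaló inequality.
- **Matching bounds on the approximation error.** For noisy latent classes we obtain a $1/D$ law with its exact constant, attained by cosine similarity (Theorem 5.2). For isotropic augmentation noise we obtain a formula in terms of the noise tail, and from it a sharp critical dimension (Theorem 5.4 and Corollary 5.5).

## 2 Related Work

The closest work is Li et al. (2026b), whose objective, score class and latent-class model we use. HaoChen et al. (2021) identify the optimal encoders of a quadratic contrastive loss through the Eckart–Young theorem, which does not apply to (1). Baptista et al. (2025) treat Gaussian data as a low-rank matrix approximation problem. Gulati et al. (2026) observe that separable critics can need more dimensions than the latent variable has. Betser et al. (2026) derive asymptotic Gaussianity of InfoNCE representations in high dimension. Our Gaussianity statement is exact in each fixed dimension and allows two unnormalized encoders.

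A second line of work studies the dimension needed to realize a given matrix. It includes the softmax bottleneck (Yang et al., 2018) and sign-rank and margin bounds for retrieval (Weller et al., 2025; Bangachev et al., 2026). Liu et al. (2025) attribute losses of order $1/D$ to interference between superposed features. Theorem 5.2 proves a law of this kind against all encoders.

Several results in probability are related to Theorem 4.4. Exchangeable pairs with linear regression are due to Stein (1986). Latała and Nayar (2020) prove moment bounds for arbitrary random vectors that have the Gaussian order in the dimension. Feydy et al. (2019) prove a convexity property of entropic transport from a measure to itself, which bears on the case $f=g$. For two different marginals, Fathi (2018) gave the transport form of the Blaschke–Santaló inequality. Nakamura and Tsuji (2024) found a positive-temperature form in which the entropies of the marginals appear. Ours compares directly with the optimal coupling and needs no densities.

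Our proof reweights an extremal distribution and uses the second-order condition. Similar perturbations appear in information theory (Gohari and Anantharam, 2012), in stochastic localization (Eldan, 2013) and in work on the volume product (Klartag, 2018).

## 3 Problem Formulation

**Notations.** All spaces are standard Borel and logarithms are natural. For a joint law $Q$, let $I(Q)=\mathrm{KL}(Q\,\|\,Q_X\otimes Q_Y)$ be its mutual information. We write $H_2$ for the binary entropy and

$$
C_D(\rho)=\frac D2\log\frac1{1-\rho^2},\qquad 0\le\rho<1 .
$$

The temperature is absorbed into the score, since our score classes are closed under scaling.

**Captured information.** For a score $s$, define

$$
\ell_s(x,y)=s(x,y)-\log\mathbb E_{y'\sim P_Y}e^{s(x,y')},\qquad \mathcal I(s)=\mathbb E_P\,\ell_s=-\mathcal L(s).
$$

We set $\mathcal I(s)=-\infty$ if the normalizer is infinite with positive probability, or if the negative part of $\ell_s$ is not integrable. Adding a function of $x$ to $s$ does not change $\mathcal I(s)$.

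**Representation classes and approximation error.** With $f,g$ ranging over measurable maps into $\mathbb R^D$ and $b$ over measurable real functions, let

$$
\mathcal S_D=\{f(x)^\top g(y)\},\qquad \mathcal S_D^+=\{f(x)^\top g(y)+b(y)\}.
$$

The first class is that of Li et al. (2026b). The second adds a bias and includes squared-distance scores up to a function of $x$. We have $\mathcal S_D\subset\mathcal S_D^+\subset\mathcal S_{D+1}$. Put $\mathcal I(\mathcal S)=\sup_{s\in\mathcal S}\mathcal I(s)$. When $I(P)<\infty$, the optimal risk is $\mathcal L^*=-I(P)$, and the approximation error is

$$
\mathcal A(\mathcal S)=\inf_{s\in\mathcal S}\big[\mathcal L(s)-\mathcal L^*\big]=I(P)-\mathcal I(\mathcal S).
$$

## 4 Capacity Analysis of Finite-dimensional Inner-Product Representations

The circle example shows that capacity is unbounded without noise. We measure noise as follows.

**Assumption 4.1 (Mismatch).** For some $\rho\in[0,1)$, we have $P\ge(1-\rho)\,P_X\otimes P_Y$.

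When densities exist, this says that $\mathrm{PMI}\ge\log(1-\rho)$. Equivalently, $P=\rho P_0+(1-\rho)P_X\otimes P_Y$, where $P_0$ is an arbitrary law with the same marginals. So the assumption holds for any data in which a fraction $1-\rho$ of the pairs is matched at random.

**Theorem 4.2 (Capacity).** *Under Assumption 4.1, for every $D\ge1$,*

$$
\mathcal I(\mathcal S_D^+)\le\frac D2\log\frac1{1-\rho^2}.
$$

In particular, if $\mathrm{PMI}\ge-B$ and $I(P)<\infty$, then approximation error $\varepsilon$ requires $D\ge2(I(P)-\varepsilon)/B$. This holds for neural encoders of any size.

**Optimal encoders.** For a probability measure $w$ on $\Omega$, let $P_{\rho,w}$ be the following law. Draw $x\sim w$. With probability $\rho$ set $y=x$, and otherwise draw $y\sim w$ independently. For atomless $w$, this is instance discrimination with mismatched pairs.

**Theorem 4.3 (Equality and Gaussian embeddings).** *Let $P=P_{\rho,w}$ with $w$ atomless and $0<\rho<1$. Then $\max_{s\in\mathcal S_D^+}\mathcal I(s)=C_D(\rho)$. If $f(x)^\top g(y)+b(y)$ is a maximizer and $g\in L_2(w)$, then $g$ has a Gaussian law with nonsingular covariance $\Sigma$, and*

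$$
f-\mathbb Ef=\frac{\rho}{1-\rho^2}\,\Sigma^{-1}(g-\mathbb Eg)\qquad w\text{-almost everywhere}.
$$

The data in this model have no geometry. Both the Gaussian shape and the alignment of the two encoders come from the loss.

**Exchangeable pairs.** A score depends on the joint law only through the marginals and the regression $\mathbb E[g(y)\mid x]$. It therefore captures no more than the mutual information of any law that shares these features. The next theorem supplies such a law.

**Theorem 4.4 (Exchangeable pairs of Gaussian information).** *Let $w$ be a probability measure on $\Omega$, let $g:\Omega\to\mathbb R^D$ be integrable with mean zero, and let $0\le\rho<1$. There is a symmetric law $q$ on $\Omega\times\Omega$, with both marginals $w$, such that*

$$
\mathbb E_q[g(y)\mid x]=\rho\,g(x)\qquad\text{and}\qquad I(q)\le C_D(\rho).
$$

The law $P_{\rho,w}$ has the required regression, but its mutual information can be infinite. The theorem says that every distribution can achieve this regression as cheaply as the Gaussian does.

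The proof is in Appendix A.1. For finite $\Omega$, we maximize the least possible information over the weights $w$. At a maximizer we tilt $w$ along each coordinate of $g$. The $D$ second-order conditions bound the derivative of the maximum in $\rho$ by $D\rho/(1-\rho^2)$, and this integrates to $C_D(\rho)$.

**Remark 4.5 (Relation to the Blaschke–Santaló inequality).** Let $F,G$ be centered square-integrable vectors, coupled so as to maximize $T=\mathbb E F^\top G$. Applying Theorem 4.4 to $G$ gives a coupling with correlation $\rho T$ and information at most $C_D(\rho)$. For sufficiently regular densities, compare this with the small-noise expansion of entropic transport (Conforti and Tamanini, 2021) as $\rho\to1$. The result is $\mathrm h(F)+\mathrm h(G)\le D\log(2\pi eT/D)$, where $\mathrm h$ is differential entropy. This is the transport form of the functional Blaschke–Santaló inequality (Fathi, 2018). We do not use this remark below.

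**General distributions.** Assumption 4.1 only needs to hold conditionally.

**Corollary 4.6.** *Let $P$ be arbitrary, and let $U$ be any random variable defined jointly with $(x,y)$. Suppose that the law of $(x,y)$ given $U$ satisfies Assumption 4.1 with parameter $\rho(U)$. Then*

$$
\mathcal I(\mathcal S_D^+)\le I(U;y)+\mathbb E\,C_D(\rho(U)).
$$

The choice $U=x$ gives the trivial bound $I(P)$, and a constant $U$ gives Theorem 4.2. Section 5.1 uses a choice between the two.

Without the bias, one dimension is lost as $\rho\to1$.

**Proposition 4.7.** *Under Assumption 4.1, $\mathcal I(\mathcal S_D)\le\frac{D-1}2\log\frac1{1-\rho}+c_D$, where $c_D$ depends only on $D$.*

The coefficient is sharp by Theorem 4.3, because $\mathcal S_{D-1}^+\subset\mathcal S_D$. The remaining proofs for this section are in Appendices A.2–A.4.

## 5 Approximation Analysis with Structured Data

We now match the capacity bounds with constructions in two models.

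### 5.1 Approximation for Latent Classes

**Assumption 5.1 (Noisy latent classes).** A label $z$ is uniform on $[K]$, where $K\ge2$. With probability $\rho=1-\eta\in(0,1)$ we have $z'=z$, and otherwise $z'$ is an independent uniform label. The views $x$ and $y$ are generated independently from $z$ and $z'$ respectively, and each view determines its own label.

This is a latent-class generative model in the sense of Li et al. (2026b). Its PMI operator has $K-1$ equal singular values, so its spectrum suggests no saving over $D=K$. Define

$$
F_D=\min_{0\le t\le\rho}\Big\{\frac{1-\rho}{1-t}\,C_D(t)+\frac{\rho-t}{1-t}\,\log K\Big\}.
$$

**Theorem 5.2.** *Let Assumption 5.1 hold.*

1. *For all $D\ge2$,*
$$F_{D-1}-\log2\le\mathcal I(\mathcal S_D)\le\mathcal I(\mathcal S_D^+)\le F_D.$$
2. *Fix $\eta$ and let $K\to\infty$ with $D/\log K\to\infty$ and $\log D/\log K\to0$. Then both $\mathcal A(\mathcal S_D)$ and $\mathcal A(\mathcal S_D^+)$ equal*
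$$(1+o(1))\,\frac{\eta\log^2K}{2D}.$$

*In both parts, the achievable bound is attained by a multiple of a cosine similarity.*

The proof is in Appendix B. Thus the dimension needed for a fixed error $\varepsilon$ is asymptotic to $\eta\log^2K/(2\varepsilon)$. For $K=10^9$, $\eta=0.1$ and $\varepsilon=0.05$, this leading term is about $430$. Part 1 also shows that removing normalization, untying the encoders and adding a bias are together worth at most one dimension and one bit.

### 5.2 Approximation under Small Noise

**Assumption 5.3 (Isotropic augmentation).** The view $x$ is uniform on the flat torus $\mathbb R^d/\mathbb Z^d$. Given $x$, the view $y$ has density $k(\operatorname{dist}(x,y))$, where $k$ is nonincreasing.

Let $\pi(\delta)=P(\operatorname{dist}(x,y)\ge\delta)$ be the tail of the noise, and define

$$
\Xi=\inf_{0<\delta\le1}\Big\{d\log\frac1\delta+\frac{D-1}2\log\frac1{\pi(\delta)}\Big\}.
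$$

The first term pays for locating the data to within $\delta$. At that resolution, jumps longer than $\delta$ act as mismatches, and the second term is the corresponding capacity.

**Theorem 5.4.** *Let Assumption 5.3 hold and let $D\ge2$. There is a constant $c$, depending only on $d$ and $D$, such that*

$$
\Xi-c\log(2+\Xi)\le\mathcal I(\mathcal S_D)\le\Xi+c .
$$

**Corollary 5.5 (Critical dimension).** *Let $k(\delta)\propto(1+\delta^2/\sigma^2)^{-(d+a)/2}$ with $a>0$, and fix $D\ge2$. As $\sigma\to0$, we have $I(P)=d\log\frac1\sigma+O(1)$ and*

$$
\mathcal A(\mathcal S_D)=\Big(d-\frac{a(D-1)}2\Big)_+\log\frac1\sigma+O\Big(\log\log\frac1\sigma\Big).
$$

The proofs are in Appendix C. The encoders capture a fraction $1-o(1)$ of the information if and only if $D\ge1+2d/a$. The critical dimension does not depend on the noise level, and it may lie above or below the data dimension $d$.

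| Model and target error | Construction of Li et al. (2026b) | Necessary and sufficient |
|---|---|---|
| $K$ noisy classes, error $\varepsilon$ | $K$ | $(1+o(1))\,\eta\log^2K/(2\varepsilon)$ |
| Noise scale $\sigma$, tail index $a$, error $o(I(P))$ | $\sigma^{-d+o(1)}$ | $1+\lceil 2d/a\rceil$ |

*Table 1: Embedding dimension in the two models.*

## 6 Conclusion

We determined the capacity of $D$-dimensional contrastive scores at a given mismatch rate and showed that Gaussian embeddings attain it. We also found the leading term of the approximation error for noisy latent classes and for isotropic augmentations. In both models the required dimension is far smaller than the spectral and grid constructions suggest.

The results concern the population loss (1). They do not cover a fixed number of negatives or the dynamics of training. The capacity is also a maximum over distributions, and a particular distribution may need more dimensions for other reasons. It would be useful to know for which distributions Corollary 4.6 is tight.

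## References

- D. E. Amos. Computation of modified Bessel functions and their ratios. *Math. Comp.*, 1974.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- R. Baptista, A. Stuart, S. Tran. A mathematical perspective on contrastive learning. arXiv:2505.24134, 2025.
- R. Betser et al. InfoNCE induces Gaussian distribution. 2026.
- G. Conforti, L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electron. Commun. Probab.*, 2018.
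- J. Feydy et al. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- A. Gohari, V. Anantharam. Evaluation of Marton's inner bound for the general broadcast channel. *IEEE Trans. Inf. Theory*, 2012.
- P. Gulati, E. Abdelaleem, A. Sederberg, I. Nemenman. Mutual information and task-relevant latent dimensionality. arXiv:2602.08105, 2026.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- B. Klartag. Isotropic constants and Mahler volumes. *Adv. Math.*, 2018.
- R. Latała, P. Nayar. Hadamard products and bounds on moments of random vectors. *Adv. Math.*, 2020.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026a.
- Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026b.
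- Y. Liu, Z. Liu, J. Gore. Superposition yields robust neural scaling. *NeurIPS*, 2025.
- S. Nakamura, H. Tsuji. The functional volume product under heat flow. Preprint, 2024.
- X. Nguyen, M. J. Wainwright, M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- C. Stein. *Approximate Computation of Expectations*. IMS, 1986.
- T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. Preprint, 2025.
- Z. Yang, Z. Dai, R. Salakhutdinov, W. W. Cohen. Breaking the softmax bottleneck. *ICLR*, 2018.

## A Proofs in Section 4

### A.1 Proof of Theorem 4.4

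We use the variational functional of Nguyen et al. (2010):

$$
V(\rho,w,\ell)=\int\ell\,dP_{\rho,w}-\iint e^{\ell}\,dw\,dw+1 .
$$

It is affine in $\rho$, with slope

$$
T(w,\ell)=\int\ell(x,x)\,dw(x)-\iint\ell\,dw\,dw .
$$

**Lemma A.1 (Reweighting).** *Let $\ell\in L_1(w\otimes w)$ be symmetric with integrable diagonal. Suppose that $q=e^\ell\,w\otimes w$ has both marginals $w$. For a bounded function $h$ with $\int h\,dw=0$ and for small $|t|$, put*

$$
w_t=(1+th)w,\qquad c_t=\log\frac{1+th/(1+\rho)}{1+th},\qquad \ell_t(x,y)=\ell(x,y)+c_t(x)+c_t(y).
$$

*Then $V(\rho,w_t,\ell_t)=V(\rho,w,\ell)+tV_1(h)+t^2V_2(h)+O(t^3)$, where*

$$
V_1(h)=\int h(x)\Big[\rho\,\ell(x,x)+2(1-\rho)\int\ell(x,y)\,dw(y)\Big]dw(x),
$$

$$
V_2(h)=(1-\rho)\iint h(x)h(y)\,\ell\,dw\,dw-\frac{\rho^2\int h^2dw+\int h(x)h(y)\,dq}{(1+\rho)^2}.
$$

*Proof.* The integral $\int\ell\,dP_{\rho,w_t}$ is a quadratic polynomial in $t$. Its linear coefficient is $V_1(h)$, and its quadratic coefficient is the first term of $V_2(h)$. Both marginals of $P_{\rho,w_t}$ equal $w_t$, so the terms $c_t$ contribute

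$$
2\int c_t\,dw_t=-2\,\mathrm{KL}\big(w_t\,\|\,w_{t/(1+\rho)}\big)=-\frac{\rho^2t^2}{(1+\rho)^2}\int h^2dw+O(t^3).
$$

Finally,

$$
\iint e^{\ell_t}dw_t\,dw_t=\int\Big(1+\frac{th(x)}{1+\rho}\Big)\Big(1+\frac{th(y)}{1+\rho}\Big)dq=1+\frac{t^2}{(1+\rho)^2}\int h(x)h(y)\,dq .
$$

Combining the three expansions proves the lemma. ∎

*Proof of Theorem 4.4.* In Steps 1–4, the space $\Omega$ is finite and $g$ is fixed. The weights $w$ vary over the whole simplex, so $g$ need not be centered under $w$. Let $\mathcal E$ be the linear space of matrices

$$
\ell_{ij}=f_i^\top g_j+f_j^\top g_i+a_i+a_j,\qquad f_i\in\mathbb R^D,\ a_i\in\mathbb R .
$$

Define $\Phi(\rho,w)=\sup_{\ell\in\mathcal E}V(\rho,w,\ell)$.

**Step 1: duality.** Call a symmetric nonnegative matrix $q$ *feasible* for $(\rho,w)$ if $q-P_{\rho,w}$ is orthogonal to $\mathcal E$. This holds exactly when $q$ has marginals $w$ and

$$
\mathbb E_q[g(y)-\mathbb E_wg\mid x]=\rho\,(g(x)-\mathbb E_wg). \tag{2}
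$$

For feasible $q$ and $\ell\in\mathcal E$, we sum the inequalities

$$
q_{ij}\ell_{ij}-w_iw_je^{\ell_{ij}}\le q_{ij}\log\frac{q_{ij}}{w_iw_j}-q_{ij}
$$

and obtain $\Phi(\rho,w)\le I(q)$.

Let $S$ be the support of $w$. The functional $V$ depends only on the restriction of $\ell$ to $S\times S$. Since $P_{\rho,w}$ is positive there, $V\to-\infty$ when this restriction tends to infinity. So the supremum is attained. At a maximizer $\ell$, stationarity says that $q=e^\ell\,w\otimes w$ is feasible, and then

$$
\Phi(\rho,w)=\sum_{i,j}q_{ij}\ell_{ij}=I(q).
$$

It therefore suffices to prove $\Phi(\rho,w)\le C_D(\rho)$.

**Step 2: a maximizing $w$ exists.** Let $w_n\to w$, and let $q$ be the optimal matrix for $w$ from Step 1. Set

$$
q_n=q+P_{\rho,w_n}-P_{\rho,w}.
$$

On $S\times S$, the entries of $q_n$ converge to the positive entries of $q$. Elsewhere they equal those of $P_{\rho,w_n}$. Hence $q_n$ is feasible for $(\rho,w_n)$ when $n$ is large. Mutual information is continuous on a finite alphabet, so

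$$
\limsup_n\Phi(\rho,w_n)\le\lim_n I(q_n)=\Phi(\rho,w).
$$

Thus $\Phi(\rho,\cdot)$ is upper semicontinuous, and $J(\rho)=\max_w\Phi(\rho,w)$ is attained.

**Step 3: second-order conditions.** Let $(w,\ell)$ attain $J(\rho)$, and let $q=e^\ell\,w\otimes w$. The perturbation in Lemma A.1 keeps $\ell_t$ in $\mathcal E$. Hence $V_2(h)\le0$ for every centered $h$.

Let $h_1,\dots,h_r$, with $r\le D$, be an orthonormal basis in $L_2(w)$ for the span of the coordinates of $g-\mathbb E_wg$. By (2), $\int h_k(x)h_k(y)\,dq=\rho$. So $V_2(h_k)\le0$ reads

$$
\iint h_k(x)h_k(y)\,\ell\,dw\,dw\le\frac{\rho^2+\rho}{(1-\rho)(1+\rho)^2}=\frac\rho{1-\rho^2}. \tag{3}
$$

The left side equals $2\,\mathbb E_w[h_kf]^\top\mathbb E_w[h_kg]$. Since $\sum_kh_k\,\mathbb E_w[h_kg]=g-\mathbb E_wg$, its sum over $k$ is $2\,\mathbb E_w[f^\top(g-\mathbb E_wg)]=T(w,\ell)$. Therefore

$$
T(w,\ell)\le\frac{D\rho}{1-\rho^2}=C_D'(\rho).
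$$

**Step 4: integration.** For $0\le\rho'<\rho$, the same pair $(w,\ell)$ gives

$$
J(\rho')\ge V(\rho',w,\ell)=J(\rho)-(\rho-\rho')\,T(w,\ell)\ge J(\rho)-(\rho-\rho')\,C_D'(\rho).
$$

Also $J(0)=0$, because $w\otimes w$ is feasible when $\rho=0$. Summing over finer and finer partitions of $[0,\rho]$ yields $J(\rho)\le C_D(\rho)$. This proves the theorem for finite $\Omega$.

**Step 5: general spaces.** Let $\mu$ be the law of $g$. Choose centered, finitely valued $g_n\to g$ in $L_1(w)$, with laws $\mu_n$. The finite case gives symmetric couplings $\gamma_n$ of $\mu_n$ with itself such that $I(\gamma_n)\le C_D(\rho)$ and

$$
\int\varphi(u)(v-\rho u)\,d\gamma_n(u,v)=0\qquad\text{for all bounded continuous }\varphi .
$$

By tightness, a subsequence converges weakly to a symmetric coupling $\gamma$ of $\mu$ with itself. The displayed identity passes to the limit by uniform integrability. Relative entropy is jointly weakly lower semicontinuous, so $I(\gamma)\le C_D(\rho)$. Let $\kappa=d\gamma/d(\mu\otimes\mu)$. Then $q=\kappa(g(x),g(y))\,w\otimes w$ has the required properties. ∎

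### A.2 Proofs of Theorem 4.2 and Corollary 4.6

**Lemma A.2 (Transfer).** *Let Assumption 4.1 hold, and let $s\in\mathcal S_D^+$ satisfy $\mathcal I(s)>-\infty$. Outside null sets of $x$ and of $y$, we can write*

$$
\ell_s(x,y)=f(x)^\top g(y)+a(x)+b(y),
$$

*where all four functions are integrable, and $f,g$ are centered, have dimension at most $D$, and are not almost surely contained in a hyperplane.*

*If $Q$ has the marginals of $P$ and $\mathbb E_Q[g(y)\mid x]=\mathbb E_P[g(y)\mid x]$, then $\mathcal I(s)\le I(Q)$. If the two sides are finite and equal, then $Q=e^{\ell_s}P_X\otimes P_Y$.*

*Proof.* By definition, $\ell_s$ has the displayed form with measurable functions. If $f$ or $g$ lies almost surely in an affine hyperplane, eliminate one coordinate and absorb the remainder into $b$ or $a$. Repeat until neither does.

The function $\ell_s$ is integrable under $P_X\otimes P_Y$. Indeed, its positive part is at most $e^{\ell_s}$, which has integral one, and its negative part is controlled by Assumption 4.1. So $\ell_s(x,\cdot)$ is integrable for almost every $x$. Choose finitely many such points whose images under $f$ affinely span the space. Taking differences shows that $g$ is integrable, and hence so is $b$. The same argument applies to $f$ and $a$. We then center $f$ and $g$, adjusting $a$ and $b$.

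Assume $I(Q)<\infty$, and let $Q_x$ be the conditional law of $y$ under $Q$. For almost every $x$,

$$
\mathbb E_Q[\ell_s\mid x]=\mathrm{KL}(Q_x\|P_Y)-\mathrm{KL}\big(Q_x\,\|\,e^{\ell_s(x,\cdot)}P_Y\big).
$$

Moreover, $\mathbb E_P[\ell_s\mid x]-\mathbb E_Q[\ell_s\mid x]=\mathbb E_P[b\mid x]-\mathbb E_Q[b\mid x]$, which has mean zero. Integrating over $x$ proves both claims. ∎

*Proof of Theorem 4.2.* Let $\mathcal I(s)>-\infty$, and take $g$ from Lemma A.2. Write $P=\rho P_0+(1-\rho)P_X\otimes P_Y$, and let $q$ be given by Theorem 4.4 for $(P_Y,g)$. Draw $(x,y_0)\sim P_0$ and then $y\sim q(\cdot\mid y_0)$. The law $Q$ of $(x,y)$ has the marginals of $P$, and

$$
\mathbb E_Q[g(y)\mid x]=\rho\,\mathbb E_{P_0}[g(y_0)\mid x]=\mathbb E_P[g(y)\mid x].
$$

Lemma A.2 and data processing give $\mathcal I(s)\le I(Q)\le I(q)\le C_D(\rho)$. ∎

*Proof of Corollary 4.6.* We may assume $\mathcal I(s)>-\infty$ and $I(U;y)<\infty$. Let $r_u=dP_{Y\mid U=u}/dP_Y$. Under the conditional law given $U=u$, consider the score $s(x,y)-\log r_u(y)$, which lies in $\mathcal S_D^+$. Let $\ell^u$ be its normalized version. Its normalizer is $\int_{\{r_u>0\}}e^s\,dP_Y\le\int e^s\,dP_Y$, so

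$$
\ell_s\le\ell^u+\log r_u .
$$

In particular, the negative part of $\ell^u$ is integrable for almost every $u$. Theorem 4.2 gives

$$
\mathbb E[\ell_s\mid U=u]\le C_D(\rho(u))+\mathrm{KL}(P_{Y\mid U=u}\|P_Y).
$$

Averaging over $u$ finishes the proof. ∎

### A.3 Proof of Theorem 4.3

Put $\beta=\rho/(1-\rho^2)$, and let $\gamma=N(0,I_D)$. The Mehler kernel

$$
M_\rho(u,v)=\exp\Big(C_D(\rho)+\beta\,u^\top v-\frac{\rho\beta}2\big(|u|^2+|v|^2\big)\Big)
$$

is the density of $N(\rho u,(1-\rho^2)I_D)$ with respect to $\gamma$.

**Attainment.** Since $w$ is atomless, some measurable $g$ has law $\gamma$. The function $\ell(x,y)=\log M_\rho(g(x),g(y))$ is a normalized score from $\mathcal S_D^+$. Its mean under $P$ is $C_D(\rho)+\rho\beta D-\rho\beta D=C_D(\rho)$.

**Symmetry of a maximizer.** Let $s$ be a maximizer with $g\in L_2(w)$, and write $\ell=\ell_s$ as in Lemma A.2. No coordinate is eliminated, since otherwise $\mathcal I(s)\le C_{D-1}(\rho)$. After a linear change of coordinates, $g$ has identity covariance.

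The law $q$ of Theorem 4.4 satisfies $C_D(\rho)=\mathcal I(s)\le I(q)\le C_D(\rho)$. By Lemma A.2, $q=e^\ell\,w\otimes w$, so $\ell$ is symmetric almost everywhere. Integrating over one variable shows that $a-b$ is constant, and we may take $a=b$. It follows that $f(x)^\top g(y)=f(y)^\top g(x)$ almost everywhere. Evaluating at $D$ typical points $y$ with linearly independent $g(y)$ gives $f=Mg$ for a matrix $M$, and $M$ must be symmetric. Hence, outside a null set of each variable,

$$
\ell(x,y)=g(x)^\top Mg(y)+a(x)+a(y).
$$

**Identification of the kernel.** Since $\log Z\le Z-1$, Theorem 4.2 gives $V(\rho',w_t,\ell_t)\le C_D(\rho')$ for all $\rho'\in(0,1)$ and all perturbations in Lemma A.1. Equality holds at $\rho'=\rho$ and $t=0$. This has three consequences.

- Varying $\rho'$ gives $\operatorname{tr}M=T(w,\ell)=C_D'(\rho)=D\beta$.
- We have $V_2(h)\le0$ for bounded centered $h$. Since $\iint h(x)h(y)\ell\,dw\,dw=\mathbb E[hg]^\top M\,\mathbb E[hg]$, this inequality extends by continuity to centered $h\in L_2(w)$. Taking $h=e^\top g$ with $|e|=1$ gives $e^\top Me\le\beta$, as in (3). Together with the trace identity, this forces $M=\beta I_D$.
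- We have $V_1(h)=0$ for all bounded centered $h$. So $\rho\beta|g|^2+2a$ is constant, and the constant is $\mathbb E_P\ell=C_D(\rho)$.

Thus $f=\beta g$ and $e^{\ell(x,y)}=M_\rho(g(x),g(y))$.

**Gaussianity.** Let $\mu$ be the law of $g$, and put $\varphi(v)=\int M_{\sqrt\rho}(u,v)\,d\mu(u)$. Then $\int\varphi\,d\gamma=1$. By the semigroup property of the Mehler kernel,

$$
\int\varphi^2d\gamma=\iint M_\rho\,d\mu\,d\mu=\iint e^\ell\,dw\,dw=1 .
$$

Hence $\varphi=1$ almost everywhere. This means that $\sqrt\rho\,g+\sqrt{1-\rho}\,\xi$ has law $\gamma$ for an independent $\xi\sim\gamma$. Comparing characteristic functions gives $\mu=\gamma$. Undoing the centering and the change of coordinates gives the stated form. ∎

### A.4 Proof of Proposition 4.7

Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$. We use the following theorem of Dudley (1974). If $B\subset M\mathbb B$ is a convex body and $0<\epsilon\le M$, then there is a polytope $\Pi$ with $B\subset\Pi\subset B+\epsilon\mathbb B$ and at most $c(M/\epsilon)^{(D-1)/2}$ facets, where $c$ depends only on $D$.

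Let $s=f^\top g$ satisfy $\mathcal I(s)>-\infty$. Project $g$ onto the smallest subspace that contains $f$ almost surely. As in Lemma A.2, $f(x)^\top g$ is integrable for almost every $x$, so $g$ is integrable. Centering $g$ changes $s$ by a function of $x$. Lowering $D$ if necessary, we may assume that $G=g(y)$ spans $\mathbb R^D$. The case $G=0$ is trivial.

Let $\Lambda(\theta)=\log\mathbb Ee^{\theta^\top G}$, with convex conjugate $\Lambda^*$. By Fenchel's and Jensen's inequalities,

$$
\mathcal I(s)\le\mathbb E\,\Lambda^*\big(\rho\,\mathbb E_{P_0}[g\mid x]\big)\le\mathbb E\,\Lambda^*(\rho G).
$$

By John's theorem, we may choose coordinates in which $|\theta|\le\mathbb E|\theta^\top G|\le\sqrt D\,|\theta|$. Then $\mathbb E|G|\le D^{3/2}$, and

$$
2e^{\Lambda(\theta)}\ge1+e^{\Lambda(\theta)}\ge\mathbb Ee^{(\theta^\top G)_+}\ge e^{|\theta|/2}.
$$

Therefore $\Lambda^*\le\log2$ on $\frac12\mathbb B$.

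For $R,M\ge1$, let $B=\{\Lambda^*\le R\}\cap M\mathbb B$. Take $\Pi$ with $\epsilon=(1-\rho)/2$. Since $\frac12\mathbb B\subset B$, we have $\rho\Pi\subset\rho(2-\rho)B\subset B$. So $\Lambda^*(\rho G)>R$ implies $G\notin\Pi$.

The set $M\mathbb B\setminus\Pi$ is a union of convex sets $H$, one for each facet, on which $\Lambda^*>R$. If $\Pr(G\in H)>0$, then $m=\mathbb E[G\mid G\in H]$ lies in $H$, and Jensen's inequality gives $\Lambda^*(m)\le-\log\Pr(G\in H)$. Hence $\Pr(G\in H)\le e^{-R}$, and

$$
\Pr\big(\Lambda^*(\rho G)>R\big)\le\frac{D^{3/2}}M+c\Big(\frac{2M}{1-\rho}\Big)^{(D-1)/2}e^{-R}.
$$

For $u\ge1$, take $R=\frac{D-1}2\log\frac1{1-\rho}+u$ and $M=e^{u/D}$. The right side is then at most $D^{3/2}e^{-u/D}+c\,2^{D/2}e^{-u/2}$. Integrating over $u$ proves the proposition. ∎

## B Proof of Theorem 5.2

Write $L=\log K$, and let $w$ be uniform on $[K]$. For $0\le t\le\rho$, put $\theta=\eta/(1-t)$, so that $1-\theta=\rho-\theta t$. Let $\Delta$ be the uniform law on the diagonal of $[K]^2$. The labels have law

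$$
P_{\rho,w}=\theta P_{t,w}+(1-\theta)\Delta .
$$

**Upper bound in part 1.** Let $U$ be a fixed symbol on the first component of this mixture, and let $U$ be the common label on the second. Then $I(U;y)=(1-\theta)L$. Assumption 4.1 holds conditionally with parameter $t$ on the first component and with parameter $0$ on the second. Corollary 4.6 gives $\mathcal I(\mathcal S_D^+)\le\theta C_D(t)+(1-\theta)L$. Minimizing over $t$ gives $F_D$.

**A random cosine score.** Write $C=C_{D-1}$, and define

$$
\psi(\beta)=\max_{0\le t<1}\{\beta t-C(t)\}\le\frac{\beta^2}{2(D-1)},\qquad\beta\ge0 .
$$

Let $u$ be uniform on the unit sphere of $\mathbb R^D$, let $e$ be a unit vector, and set $Z(\beta)=\mathbb E\exp(\beta\,e^\top u)$. We first recall the bound $\log Z\le\psi$, which is an inequality for Bessel ratios of the type in Amos (1974).

The radial Laplace equation gives $Z''+\frac{D-1}\beta Z'=Z$. So $m=Z'/Z$ satisfies

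$$
m'=1-m^2-\frac{D-1}\beta\,m .
$$

Since $m'$ is a variance, it is nonnegative, and this means $C'(m)\le\beta$. Hence $m\le\psi'(\beta)$, and integration gives $\log Z\le\psi$.

Now draw independent uniform unit vectors $u_1,\dots,u_K$, and use the score $\beta\,u_z^\top u_{z'}$. Averaging over the draw and applying Jensen's inequality to the normalizer, we get

$$
\mathcal I(\mathcal S_D)\ge\rho\beta-\log\big(e^{\beta-L}+e^{\psi(\beta)}\big)\qquad\text{for all }\beta\ge0. \tag{4}
$$

**Lower bound in part 1.** The objective that defines $F_{D-1}$ is $L+\eta\,(C(t)-L)/(1-t)$. Its derivative has the sign of

$$
N(t)=(1-t)C'(t)+C(t)-L .
$$

Since $N(0)<0$, a minimizer $t$ satisfies $N(t)\le0$, with equality if $t<\rho$.

Take $\beta=C'(t)$. Then $\psi(\beta)=\beta t-C(t)$, and $\beta-L-\psi(\beta)=N(t)\le0$. So (4) gives

$$
\mathcal I(\mathcal S_D)\ge C(t)+(\rho-t)\beta-\log2 .
$$

If $t=\rho$, the right side is $F_{D-1}-\log2$. If $t<\rho$, then $\beta=(L-C(t))/(1-t)$, and the right side has the same value.

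**Upper bound on the error in part 2.** With $\eta'=\eta(1-1/K)$, we have

$$
I(P)=L-H_2(\eta')-\eta'\log(K-1)=\rho L-H_2(\eta)+O(L/K). \tag{5}
$$

On $[0,2L]$ we have $\psi=o(L)$. So the equation $\beta-\psi(\beta)=L+\log(\rho/\eta)$ has a solution $\beta=(1+o(1))L$. For this $\beta$, inequality (4) becomes

$$
\mathcal I(\mathcal S_D)\ge\rho L-H_2(\eta)-\eta\,\psi(\beta).
$$

Together with (5), this gives $\mathcal A(\mathcal S_D)\le(1+o(1))\,\eta L^2/(2D)$.

**Lower bound on the error in part 2.** Let $s\in\mathcal S_D^+$ satisfy $\mathcal I(s)>-\infty$, and take $g$ from Lemma A.2. Put $t=L/D$, so that $t\to0$ and $C_D(t)=(1+o(1))L^2/(2D)$.

Apply Theorem 4.4 with parameter $t$ to the function $\bar g(j)=\mathbb E[g(y)\mid z'=j]$ on $[K]$. Call the resulting law $q_t$, and set

$$
q=\theta q_t+(1-\theta)\Delta .
$$

Under $q$, the regression coefficient of $\bar g$ is $\theta t+1-\theta=\rho$. Draw labels from $q$ and generate the views from them. Lemma A.2 and data processing give $\mathcal I(s)\le I(q)$.

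Let $B$ indicate the mixture component of $q$. Both components have uniform marginals, so the chain rule gives

$$
I(q)=\theta I(q_t)+(1-\theta)L-H_2(\theta)+H(B\mid z,z').
$$

To bound the last term, let $\delta=q_t(z=z')$. The Donsker–Varadhan inequality with test function $\frac L2\mathbb 1\{z=z'\}$ gives $\frac L2\delta\le C_D(t)+K^{-1/2}$. Hence $\delta=O(L/D)$. Guessing $B$ from the event $z=z'$ fails with probability $\theta\delta$. By Fano's inequality,

$$
H(B\mid z,z')\le H_2(\theta\delta)=O\Big(\frac{L\log D}D\Big)=o\Big(\frac{L^2}D\Big).
$$

Also $H_2(\theta)=H_2(\eta)+O(L/D)$. Therefore, uniformly in $s$,

$$
\mathcal I(s)\le\rho L-H_2(\eta)-\theta\big(tL-C_D(t)\big)+o(L^2/D).
$$

By (5), $\mathcal A(\mathcal S_D^+)\ge(1-o(1))\,\eta L^2/(2D)$. Since $\mathcal A(\mathcal S_D^+)\le\mathcal A(\mathcal S_D)$, the proof is complete. ∎

## C Proofs of Theorem 5.4 and Corollary 5.5

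In this appendix, $c$ denotes constants that depend only on $d$ and $D$. Put $n=D-1$.

### C.1 Upper bound

Let $s\in\mathcal S_D$ satisfy $\mathcal I(s)>-\infty$. Fix $\delta>0$, at most the diameter of the torus, with $k(\delta)>0$. Let $v\asymp\delta^d$ be the volume of a ball of radius $\delta/3$. Since $k$ is a nonincreasing density, $k(\delta)v\le k(\delta/3)v\le1$.

Given $x$, draw $u$ uniformly from the ball $B(x,\delta/3)$, independently of $y$. Let $A$ be the event $\operatorname{dist}(u,y)\le2\delta/3$, and let $\alpha=\Pr(A)>0$. By translation invariance, $\Pr(A\mid u)=\Pr(A\mid x)=\alpha$.

**On $A$.** Given $u$ and $A$, the pair $(x,y)$ has density $k(\operatorname{dist}(x,y))/(v\alpha)$ on $B(u,\delta/3)\times B(u,2\delta/3)$. This density is at least $k(\delta)/(v\alpha)$, and both marginal densities are at most $1/(v\alpha)$. So Assumption 4.1 holds conditionally with $1-\rho=k(\delta)v\alpha$.

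The conditional normalizer of $s$ is at most $1/(v\alpha)$ times the original one. Proposition 4.7 therefore gives

$$
\mathbb E[\ell_s\mid u,A]\le\log\frac1{v\alpha}+\frac n2\log\frac1{k(\delta)v\alpha}+c .
$$

**On $A^c$.** Here $\operatorname{dist}(x,y)>\delta/3$. If $\alpha<1$, the density of $y$ given $x$ and $A^c$ is at most $1/(v(1-\alpha))$. By the Donsker–Varadhan inequality,

$$
\mathbb E[\ell_s\mid x,A^c]\le\log\frac1{v(1-\alpha)} .
$$

Averaging the two cases, and using that $H_2(\alpha)$ and $\alpha\log(1/\alpha)$ are bounded, we obtain

$$
\mathcal I(s)\le d\log\frac1\delta+\frac n2\log\frac1{k(\delta)\delta^d}+c. \tag{6}
$$

**From the density to the tail.** Let $\delta_0\in(0,1]$ satisfy $\pi(\delta_0)>0$. For some $i\ge0$, the distance lies in $[2^i\delta_0,2^{i+1}\delta_0)$ with probability at least $\pi(\delta_0)/(2(i+1)^2)$. With $\delta=2^i\delta_0$, this probability is at most $c\,k(\delta)\delta^d$. So (6) gives

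$$
\mathcal I(s)\le d\log\frac1{\delta_0}+\frac n2\log\frac1{\pi(\delta_0)}+\big[n\log(i+1)-id\log2\big]+c .
$$

The bracket is bounded above uniformly in $i$. Taking the infimum over $\delta_0$ gives $\mathcal I(\mathcal S_D)\le\Xi+c$.

### C.2 Lower bound

We use a random multiscale embedding in the spirit of Assouad (1983). The score is switched off when $x$ is close to a cell boundary. Put

$$
m=\Big\lfloor\frac\Xi{d\log2}\Big\rfloor+1,\qquad\epsilon=\frac1{4dm^2},\qquad\lambda_j=\big(e^\Xi\epsilon^d2^{-jd}\big)^{1/n}\quad(1\le j\le m).
$$

The definition of $\Xi$, at $\delta=\epsilon2^{-j}$, gives $\lambda_j^2\,\pi(\epsilon2^{-j})\le1$.

Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ that contains $x$. Let $E$ be the set of points $x$ at distance at least $\epsilon2^{-j}$ from the boundary of $Q_j(x)$ for every $1\le j\le m$. Then $\Pr(x\notin E)\le2d\epsilon m=1/(2m)$.

Attach an independent vector $\zeta_Q\sim N(0,I_n)$ to each dyadic cube $Q$, and define

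$$
\phi(x)=\sum_{j=1}^m\lambda_j\zeta_{Q_j(x)},\qquad s(x,y)=-\frac{\mathbb 1_E(x)}{4m}\,|\phi(x)-\phi(y)|^2 .
$$

Up to a function of $x$, this is the inner product of $\frac{\mathbb 1_E(x)}{4m}(2\phi(x),-1)$ and $(\phi(y),|\phi(y)|^2)$. So it is equivalent to a score in $\mathcal S_D$.

**Positive pairs.** If $x\in E$ and $Q_j(y)\ne Q_j(x)$, then $\operatorname{dist}(x,y)\ge\epsilon2^{-j}$. Hence

$$
\mathbb E_\zeta\mathbb E_P[-s]\le\frac1{4m}\sum_{j=1}^m2n\lambda_j^2\,\pi(\epsilon2^{-j})\le\frac n2 .
$$

**Negative pairs.** Fix $x\in E$ and let $y'$ be uniform. The probability that the cubes of $x$ and $y'$ first differ at level $j$ is at most $2^{-(j-1)d}$. In that case $\phi(x)-\phi(y')$ is an isotropic Gaussian vector with coordinate variance at least $2\lambda_j^2$, so

$$
\mathbb E_\zeta e^{s(x,y')}\le(1+\lambda_j^2/m)^{-n/2}\le m^{n/2}\lambda_j^{-n}.
$$

The cubes agree at all levels with probability $2^{-md}\le e^{-\Xi}$. Therefore

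$$
\mathbb E_\zeta\mathbb E_{y'}e^{s(x,y')}\le e^{-\Xi}\big(1+2^dm^{1+n/2}\epsilon^{-d}\big).
$$

Points $x\notin E$ contribute zero to $\mathcal I(s)$. By Jensen's inequality,

$$
\mathbb E_\zeta\,\mathcal I(s)\ge\Big(1-\frac1{2m}\Big)\Xi-\log\big(1+2^dm^{1+n/2}\epsilon^{-d}\big)-\frac n2\ge\Xi-c\log(2+\Xi).
$$

Some realization of $\zeta$ attains at least this value. This proves Theorem 5.4. ∎

### C.3 Proof of Corollary 5.5

Here the constants may also depend on $a$. The integral of $(1+\operatorname{dist}(x,y)^2/\sigma^2)^{-(d+a)/2}$ over $y$ is of order $\sigma^d$. Hence $\pi(\delta)\lesssim\min\{1,(\sigma/\delta)^a\}$ for all $\delta$, with a matching lower bound for $\delta\le1/4$.

This tail bound gives $\mathbb E\log(1+\operatorname{dist}(x,y)^2/\sigma^2)=O(1)$. Therefore $I(P)=d\log\frac1\sigma+O(1)$.

Up to a bounded error, $\Xi$ is the infimum over $\delta\in(0,1]$ of

$$
d\log\frac1\delta+\frac{a(D-1)}2\Big(\log\frac\delta\sigma\Big)_+ .
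$$

This function is piecewise linear in $\log\delta$, so its minimum is at $\delta=\sigma$ or at $\delta=1$. Thus

$$
\Xi=\min\Big\{d,\frac{a(D-1)}2\Big\}\log\frac1\sigma+O(1),
$$

and the corollary follows from Theorem 5.4. ∎
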